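# On the Determination of a Data Set by a Piece of Its Gaussian Principal Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace constrained mean shift (SCMS) algorithm summarizes a data set by a principal curve or surface of a kernel density estimate. This paper asks how much of the data the summary retains when the kernel is Gaussian and the computation is exact. Attention is restricted to regular points, at which the local inverse covariance matrix has the appropriate spectral gap. It is shown that if the principal curves of two estimates with the same bandwidth share a regular arc that lies in no hyperplane, then the two data sets are equal, however short the arc. The same is proved for pieces of principal surfaces when one of the data sets is in general position. For almost every set of $n>D$ points in $\mathbb R^D$, the limits of $nD+2$ SCMS runs started at random near a mode almost surely identify the data and the bandwidth among all estimates based on at most $n$ points. In codimension one, $nD$ runs do not suffice. The proofs rest on Ax's theorem, which also shows that the regular part of a $d$-dimensional Gaussian principal surface never has dimension greater than $d$.

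**Keywords:** Principal curves, principal surfaces, subspace constrained mean shift, Gaussian mixtures, identifiability, functional transcendence.

## 1. Introduction

Principal curves and surfaces replace a cloud of points by a low-dimensional object that follows its shape. The notion goes back to Hastie and Stuetzle [1]. In the local version of Ozertem and Erdogmus [2], a principal curve is a ridge of a density estimate, and points on it are computed by the subspace constrained mean shift (SCMS) algorithm. Such a summary is expected to discard information. Its linear ancestor certainly does, since very different data sets can have the same first principal component line.

Aliyari Ghassabeh, Linder and Takahara [3] proved that the SCMS algorithm never decreases the density estimate and that its steps tend to zero. They also proposed variations in which the projection comes from the Hessian or, following [4], from the covariance of nearby points. Later work established the statistical consistency of estimated ridges [5] and the local convergence of the algorithm [6], [7]. These results concern the passage from the data to the curve. We study the opposite direction: which data sets can produce a given piece of a principal curve?

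Two lines of earlier work are closest to this question. The first recovers a signal from zero crossings, which are hypersurfaces. Yuille and Poggio [8] and Allen and Kon [9] use the zero crossings of a filtered signal across scales, and Curtis and Oppenheim [10] use those of a band-limited signal. The second concerns stationary points. For the Gaussian kernel in one dimension, [3] deduced their finiteness from analyticity, and noted that a proof was lacking in higher dimensions. Wang [11] recently supplied one by means of Ax's transcendence theorem [12], and Améndola and Rodriguez [13] and Okuno [14] extended it to unequal covariances. The idea of applying Ax's theorem to the mean shift equation is Wang's. We know of no earlier result that identifies the data from a ridge.

We first extend Wang's theorem from stationary points to the regular part of principal surfaces of every dimension. The case of equality in the resulting dimension bound turns out to be very restrictive. It implies that, for a given bandwidth, a regular arc lying in no hyperplane determines a Gaussian kernel estimate completely, with no assumption on the number or the position of the data points. For surfaces we obtain the same conclusion for data in general position. We then show that, for almost all data sets with more points than dimensions, finitely many exact SCMS limits suffice to identify the data among sets of at most the same size. We also treat two of the variations proposed in [3]. All of these are uniqueness statements, and no claim is made that the data can be recovered stably.

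## 2. Principal Curves and Surfaces of Gaussian Mixtures

By a *mixture* we mean a function on $\mathbb R^D$ of the form

$$f(x)=\sum_{i=1}^n w_i\exp\Big(-\frac{\|x-x_i\|^2}{2h^2}\Big),\tag{1}$$

with distinct centers $x_i$, weights $w_i>0$, and bandwidth $h>0$. A *kernel estimate* is a mixture with equal weights, and its centers are the data. Constant factors play no role below.

An *exponential sum* is a finite real linear combination of the linearly independent functions $e^{\gamma^Tx}$, $\gamma\in\mathbb R^D$. With $a_i=x_i/h^2$ and $c_i=w_ie^{-\|x_i\|^2/2h^2}$, put

$$Z(x)=e^{\|x\|^2/2h^2}f(x)=\sum_{i=1}^n c_ie^{a_i^Tx},\qquad \mu=h^2\nabla\log Z,\qquad S=h^2\nabla^2\log Z.\tag{2}$$

Thus $\mu(x)$ and $h^2S(x)$ are the mean and the covariance of the centers under the probabilities $c_ie^{a_i^Tx}/Z(x)$. The mean shift vector, the local inverse covariance matrix, and the Hessian of $f$ are

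$$m=\mu-x=h^2\frac{\nabla f}{f},\qquad \Sigma^{-1}=\frac{I-S}{h^2},\qquad H=\frac{f}{h^2}\Big(S-I+\frac{mm^T}{h^2}\Big).\tag{3}$$

The same objects for a second mixture $\tilde f$ carry a tilde.

The SCMS iteration is

$$y_{j+1}=y_j+V(y_j)V(y_j)^Tm(y_j),\tag{4}$$

where the columns of $V$ are orthonormal eigenvectors for the $D-d$ smallest eigenvalues of $S$, that is, the largest eigenvalues of $\Sigma^{-1}$. The *Hessian variation* of [3] uses the $D-d$ smallest eigenvalues of $H$ instead. The principal surface $\mathcal P^d$ of [2] is the set where $\nabla f$ is orthogonal to exactly $D-d$ eigenvectors of $H$, all with negative eigenvalues. The signs and the order of the eigenvalues will not matter to us, but a spectral gap will.

**Definition 1.** *For $0\le d\le D-1$, the regular set $\mathcal R_d(f)$ consists of the points $x$ at which $m(x)$ lies in a $d$-dimensional sum of full eigenspaces of $S(x)$. A $d$-patch of $f$ is a connected $d$-dimensional real analytic submanifold of $\mathbb R^D$ contained in $\mathcal R_d(f)$. A $1$-patch is called a regular arc.*

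The set $\mathcal R_0(f)$ is the set of stationary points. In general, $\mathcal R_d(f)$ contains every fixed point of (4) at which the projection is unambiguous. It also contains every point of $\mathcal P^d$, and every fixed point of the Hessian variation, at which $S$ has simple eigenvalues. Indeed, by (3), an $H$-invariant subspace containing $m$ is $S$-invariant.

The sets $\mathcal R_d(f)$ are definable, uniformly in the parameters of $f$, in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use three standard facts about this structure [15], [16]. Every definable set is a finite union of connected analytic submanifolds. Definable maps do not increase dimension. A definable family of sets of dimension at most $k$, indexed by $p$ real parameters, has total dimension at most $p+k$. By the first fact, the analyticity required in Definition 1 is no real restriction.

## 3. A Transcendence Property of the Regular Set

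We use the following form of [12, Corollary 1].

**Ax's theorem.** *Let $g_1,\dots,g_r$ be real analytic functions on a connected analytic manifold, no nontrivial rational linear combination of which is constant. If their Jacobian has maximal rank $k$, then $\mathbb R(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence degree at least $r+k$ over $\mathbb R$.*

Let $M\subset\mathbb R^D$ be a connected analytic submanifold, and let $\mathbb L$ be the fraction field of the ring of analytic functions on $M$. Write $\xi\in\mathbb L^D$ for the vector of coordinate functions. Let $\mathbb K$ consist of the elements of $\mathbb L$ that are algebraic over the field $\mathbb R(e^{\gamma^T\xi}:\gamma\in\mathbb R^D)$. For every mixture, the entries of $\mu$ and $S$, restricted to $M$, lie in $\mathbb K$.

An analytic family $P(x)$, $x\in M$, of orthogonal projections of rank $D-d$ will be called *admissible* for $f$ if its entries lie in $\mathbb K$ and $Pm=0$ on $M$.

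If $M\subset\mathcal R_d(f)$, then some sum of eigenprojections of $S$ is admissible on a connected open subset of $M$. To see this, pass to a connected open subset on which the number of distinct eigenvalues of $S$ is maximal. There the eigenvalues have constant multiplicities and are analytic. They lie in $\mathbb K$, and by Lagrange interpolation so do the entries of the eigenprojections. Finitely many sums $P$ of eigenprojections have rank $D-d$, and the sets $\{Pm=0\}$ cover the subset. By analyticity one of the functions $Pm$ vanishes identically. Passing to an open subset does not change the affine hull of $M$, and we will do so without comment.

**Lemma 1.** *Let $M$ have dimension $k\ge1$ and affine hull $A$, and let $P$ be admissible for $f$. Then $k\le d$. If $k=d$, the following hold:*

(i) *Every exponential sum that vanishes on $M$ vanishes on $A$.*

(ii) *Every polynomial $q\in\mathbb K[X_1,\dots,X_D]$ with $q(\xi)=0$ vanishes on the affine subspace $\mu+\ker P$ of $\mathbb K^D$.*

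*Proof.* Choose a basis $v_1,\dots,v_d$ of $\ker P$ in $\mathbb K^D$. Since $P(\xi-\mu)=0$, we have $\xi=\mu+\sum_l s_lv_l$ with $s_l\in\mathbb L$.

Let $A_0$ be the direction space of $A$. Replacing $\gamma$ by its projection onto $A_0$ changes $e^{\gamma^Tx}$ on $A$ only by a constant factor. We can therefore choose a finitely generated group $\Gamma\subset A_0$, spanning $A_0$, such that the entries of $\mu$ and of the $v_l$ are algebraic over $\mathbb R(e^{\gamma^T\xi}:\gamma\in\Gamma)$. Let $\gamma_1,\dots,\gamma_r$ be a $\mathbb Z$-basis of $\Gamma$, and put $g_j=\gamma_j^T\xi$ and $u_j=e^{g_j}$.

A nonzero vector of $A_0$ defines a nonconstant linear function on $M$, so Ax's theorem applies to the $g_j$, with Jacobian rank $k$. The $g_j$ are algebraic over $\mathbb R(u,s)$. Hence

$$r+k\le\operatorname{trdeg}\mathbb R(g,u)\le\operatorname{trdeg}\mathbb R(u,s)\le r+d.$$

This gives $k\le d$. If $k=d$, then $u_1,\dots,u_r,s_1,\dots,s_d$ are algebraically independent, and this remains true whenever $\Gamma$ is enlarged.

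For $\Gamma$ large enough, the restriction to $A$ of a given exponential sum is a Laurent polynomial in the $e^{\gamma_j^Tx}$. This proves (i). Moreover, $s_1,\dots,s_d$ are algebraically independent over $\mathbb K$. The polynomial $q(\mu+\sum_lT_lv_l)\in\mathbb K[T]$ vanishes at $T=s$, so it is zero. This proves (ii). □

After clearing powers of $Z$ and $\tilde Z$, part (i) says that any polynomial identity among the entries of $\mu,\tilde\mu,S,\tilde S$ extends from $M$ to $A$.

**Lemma 2.** *Let $M$ have dimension $d\ge1$ and affine hull $A$, and let $P$ be admissible for $f$. Then $\mu(A)\subset A$. If in addition $\tilde P$ is admissible for $\tilde f$, then on $M$*

$$P=\tilde P,\qquad P(\mu-\tilde\mu)=0.\tag{5}$$

*Proof.* Let $\ell$ be a real affine function vanishing on $A$. Then $\ell(\xi)=0$, so $\ell(\mu)=0$ on $M$ by Lemma 1(ii), and on $A$ by Lemma 1(i). Next, the entries of $\tilde P(X-\tilde\mu)$ vanish at $X=\xi$, and hence on $\mu+\ker P$. Thus $\tilde P(\mu-\tilde\mu)=0$ and $\ker P\subset\ker\tilde P$. The two orthogonal projections have equal rank, so they coincide. □

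**Proposition 1.** *For every mixture $f$ and $0\le d\le D-1$, the set $\mathcal R_d(f)$ has dimension at most $d$. If $d\ge1$ and the centers affinely span $\mathbb R^D$, then a real polynomial that vanishes on a $d$-patch vanishes on its affine hull.*

*Proof.* The first statement follows by applying Lemma 1 to the finitely many analytic manifolds that make up $\mathcal R_d(f)$. If $q$ vanishes on a patch with affine hull $A$, then $q(\mu)=0$ on the patch by Lemma 1(ii), and hence on $A$. The derivative $S$ of $\mu$ is positive definite and $\mu(A)\subset A$, so $\mu(A)$ is open in $A$. Therefore $q=0$ on $A$. □

The case $d=0$ is Wang's theorem that a mixture has finitely many stationary points. The second statement shows, for example, that no regular arc of a spanning data set is exactly a piece of a circle or of a circular helix.

## 4. Determination of the Data

The next two propositions are the main results. Their proofs are given in the Appendix.

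**Proposition 2.** *Suppose that two mixtures $f$ and $\tilde f$ share a regular arc whose affine hull $A$ has dimension at least two. Then, for some $c>0$,*

$$\tilde f(x)=c\,f(x)^{h^2/\tilde h^2}\qquad\text{for all }x\in A.\tag{6}$$

*In particular, if the arc lies in no hyperplane and $h=\tilde h$, then the two mixtures have the same centers and proportional weights.*

For surfaces, we say that the centers are *in general position* if $n\ge D+1$, no $D+1$ of them lie in a hyperplane, and no three of them form a right triangle. This condition is open and holds almost everywhere.

**Proposition 3.** *Let $1\le d\le D-1$, let the centers of $f$ be in general position, and let $\tilde f$ be any mixture. Suppose that $f$ and $\tilde f$ share a $d$-patch that lies in no hyperplane. Then $\rho=h^2/\tilde h^2$ is a positive integer and $\tilde f=cf^\rho$ for some $c>0$. If $\tilde f$ has no more centers than $f$, then $\rho=1$.*

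**Remarks.**

(a) The power in (6) cannot be removed. For a positive integer $\rho$, the function $f^\rho$ is a mixture with bandwidth $h/\sqrt\rho$. It has the same $\mu$ and $S$ as $f$, and hence the same regular sets.

(b) Neither the stationary points nor a straight arc determine the data. For a unit vector $v$ and $0<s<h$, the kernel estimates of the data sets $\{-sv,sv\}$ all have the origin as their only stationary point, and all have the line $\mathbb Rv$ as a regular arc.

(c) A short arc with affine hull $A\ne\mathbb R^D$ does not determine the mixture off $A$. Let $\pi$ be the orthogonal projection onto $A$, let $\nu$ be a long vector normal to $A$, and add to $f$ the mixture
$$\varepsilon f(\pi x)\Big(e^{-\|x-\pi x-\nu\|^2/2h^2}+e^{-\|x-\pi x+\nu\|^2/2h^2}\Big).$$
By Lemma 2 the normal derivatives of $f$ vanish on $A$. So, on $A$, this addition leaves $m$ and the tangential block of $S$ unchanged, keeps $S$ block diagonal, and changes the normal block by $O(\varepsilon)$. A relatively compact subarc without stationary points therefore stays regular for small $\varepsilon$.

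(d) When $d\ge2$, some condition on the centers is needed. Let $f_1$ be a planar mixture with spanning centers and a curved regular arc, and let $C$ be a relatively compact subarc. Then $C\times\mathbb R$ lies in no plane. It is a $2$-patch of $f_1(x)f_2(z)$ for every one-dimensional mixture $f_2$ of the same bandwidth whose centers are close enough together.

## 5. Outputs of the SCMS Algorithm and Its Variations

An algorithm returns finitely many points rather than a patch. The following result, proved in the Appendix, shows how many are needed. It also shows that the patches required in Section 4 exist for almost all data. Write $f_\theta$ for the kernel estimate with parameters $\theta=(x_1,\dots,x_n,h)$.

**Proposition 4.** *Let $1\le d\le D-1$ and $n\ge D+1$. Consider either the iteration* (4) *or its Hessian variation, run without a stopping rule. For almost every $\theta$, each mode of $f_\theta$ has a neighborhood $U$ with the following properties.*

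(i) *All runs started in $U$ converge to points of one $d$-patch, and this patch lies in no hyperplane.*

(ii) *Let $z_1,\dots,z_N$ be the limits of runs whose starting points are drawn independently from a density on $U$. If $N\ge nD+2$, then with probability one $f_\theta$ is the only kernel estimate, of any bandwidth and with at most $n$ data points, whose set $\mathcal R_d$ contains $z_1,\dots,z_N$.*

(iii) *If $N\le nD/(D-d)$, then with probability one there are infinitely many such estimates.*

By scaling, the proposition also holds for each fixed $h$ and almost all data. When $d=D-1$, and in particular for curves in the plane, the number $nD+2$ is within one of the best possible. The dimension count that leads from Proposition 3 to part (ii) is of the kind used by Sontag [17] for parameter identification.

The Hessian variation can also have curves of fixed points outside $\mathcal R_1(f)$, and these need not determine the mixture. For $\beta\in\mathbb R^2$ and $x=(s,t)$, the function

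$$f(x)=e^{-\|x\|^2/2+\beta^Tx}\cosh s\,\cosh 2t$$

is a mixture with $h=1$ and centers $\beta+(\pm1,\pm2)$. On the curve $\cosh 2t=2\cosh s$, $s,t>0$, which is not straight, we have $S=(\cosh s)^{-2}I$. By (3), wherever $m\neq0$ on this curve, $m$ is the eigenvector for the strictly larger eigenvalue of $H$, and the other eigenvalue is negative. Apart from stationary points, the curve therefore lies in $\mathcal P^1$ and is fixed by the Hessian variation, for every $\beta$. So the gap for $S$ in Definition 1 cannot be replaced by a gap for $H$.

Another variation in [3] takes $V$ from the covariance of the $\kappa$ nearest data points. On a region where these neighbors do not change, $V$ is constant and the fixed points solve $V^Tm(x)=0$. Under the hypotheses below, a piece of this fixed set determines all $n$ data points, even when $V$ is unknown.

**Proposition 5.** *Let $f$ and $\tilde f$ be kernel estimates with the same bandwidth and the same number of data points. Let $V$ and $\tilde V$ be constant $D\times(D-d)$ matrices with orthonormal columns, $1\le d\le D-1$. Assume that the data of $f$ affinely span $\mathbb R^D$ and that $V^Tx_1\ne V^Tx_i$ for $i\ne1$. If $V^Tm$ and $\tilde V^T\tilde m$ both vanish on a connected $d$-dimensional analytic submanifold that lies in no hyperplane, then the two data sets are equal.*

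*Proof.* The projections $VV^T$ and $\tilde V\tilde V^T$ are admissible. By (5) and Lemma 1(i), $V^T(\mu-\tilde\mu)=0$ on $\mathbb R^D$. Thus $G=\tilde Z/Z$ satisfies $\tilde Z(x+Vz)=G(x)Z(x+Vz)$ for all $x$ and $z$. Comparing the coefficients of $e^{a_1^TVz}$ gives

$$c_1e^{a_1^Tx}G(x)=\sum_{i:\,V^T\tilde a_i=V^Ta_1}\tilde c_ie^{\tilde a_i^Tx}.$$

So $G$ is an exponential sum with positive coefficients. If it had two or more terms, $\tilde Z=GZ$ would have more than $n$. Hence $G=ce^{\beta^Tx}$, and after relabeling $\tilde x_i=x_i+h^2\beta$ and $\tilde c_i=cc_i$. Since each estimate has equal weights, $\tilde c_i/c_i$ is proportional to $e^{-\beta^Tx_i}$. Therefore $\beta^Tx_i$ does not depend on $i$, which forces $\beta=0$. □

## 6. Discussion

For a known bandwidth, a regular arc of a Gaussian principal curve that lies in no hyperplane loses no information about the sample. The compression achieved by reporting such an arc comes from sampling and rounding it. How the recoverable information depends on the precision, for instance on the stopping threshold, is a quantitative question that our method does not address.

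Several exact questions also remain. For $d\ge2$ we have not classified the data sets for which Proposition 3 fails. In codimension greater than one, the two bounds in Proposition 4 differ by a factor of about $D-d$. Our results also do not cover the customary $n$ runs started at the data points, or the variation in [3] that takes its neighbors among the current outputs.

## Appendix

*Proof of Proposition 2.* Let $M$ be the common arc. We first reduce to the case $A=\mathbb R^D$. The restriction of $f$ to $A$ is a mixture on $A$ with bandwidth $h$, whose centers are the projections of the $x_i$. By Lemma 2, $\mu(A)\subset A$. Hence, on $A$, the vector $m$ lies in the direction space $A_0$, this space is $S$-invariant, and the restricted mixture has mean shift vector $m$ and matrix $S|_{A_0}$. By Proposition 1 we may shorten $M$ so that it contains no stationary point. Then $\mathbb Rm$ is a full eigenspace of $S$, and so of $S|_{A_0}$. The same applies to $\tilde f$. Thus $M$ is a regular arc of both restrictions, and we may assume $A=\mathbb R^D$ with $D\ge2$.

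Put

$$\varphi=h^2\log f-\tilde h^2\log\tilde f,\qquad b=\nabla\varphi=\mu-\tilde\mu.\tag{7}$$

We must show that $b\equiv0$. Suppose not. By (5), at each point of $M$ the vector $b$ lies in a line that is invariant under both $S$ and $\tilde S$. Since $\nabla^2\varphi=S-\tilde S$, Lemma 1(i) gives

$$b\wedge(\nabla^2\varphi)\,b=0\qquad\text{on }\mathbb R^D.\tag{8}$$

Where $b\ne0$, this says that the unit field $b/\|b\|$ is constant along its own integral curves. Those curves are therefore line segments.

We claim that the linear span $W$ of the values of $b$ is a line. The function $\varphi$ is invariant under translations in $W^\perp$, so the values of $b$ on $W$ already span $W$. For $x\in W$ write

$$Z(x)\tilde Z(x)b(x)=\sum_\gamma \eta_\gamma e^{\gamma^Tx},$$

a finite sum with distinct $\gamma\in W$ and vector coefficients $\eta_\gamma$. For $\gamma\ne\gamma'$, the analytic function $(\gamma-\gamma')^Tb$ does not vanish identically on $W$. So there is $y\in W$ such that $v=b(y)$ is nonzero and the numbers $\gamma^Tv$ are distinct. By (8), $b(y+tv)$ is parallel to $v$ for small $t$, that is,

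$$\sum_\gamma(v\wedge \eta_\gamma)\,e^{\gamma^Ty}e^{t\gamma^Tv}=0.$$

The exponentials in $t$ are linearly independent, so every $\eta_\gamma$ is parallel to $v$. Thus $W=\mathbb Rv$.

By Lemma 1(i), $b$ does not vanish identically on $M$. On a subarc where $b\ne0$, (5) gives $\ker P=\mathbb Rv$. On this subarc $m$ is parallel to $v$ and $v\wedge Sv=0$, and the latter identity extends to $\mathbb R^D$. In orthogonal coordinates $(s,z)\in\mathbb Rv\times v^\perp$, the mixed second derivatives of $\log f$ therefore vanish. Hence $f(s,z)=f_1(s)f_2(z)$, where $f_2=f(0,\cdot)$ is a mixture on $v^\perp$.

Since $m$ is parallel to $v$ on the subarc, the coordinate $z$ there is a stationary point of $f_2$. There are finitely many of these, so $z$ is constant and $M$ lies in a line. This contradicts $D\ge2$. Hence $\varphi$ is constant, which is (6). The last assertion follows from the linear independence of exponentials. □

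For surfaces, the role of (8) is taken by the fact that the characteristic polynomial of $S$ does not factor over exponential sums. The next lemma is the core of that fact.

**Lemma 3.** *Let $e_1,\dots,e_D$ be a basis of $\mathbb R^D$ in which no two vectors are orthogonal, let $C(t)=\sum_jt_je_je_j^T$, and let $1\le k\le D-1$. There is no finite sum $\sigma(t)=\sum_\alpha\sigma_\alpha t^\alpha$, with exponents $\alpha\in\mathbb R^D$, that at every $t\in(0,\infty)^D$ equals a sum of $k$ of the $D$ eigenvalues of $C(t)$.*

*Proof.* Suppose that $\sigma$ exists. It is positive, and we take all $\sigma_\alpha\ne0$. The matrix $C(t)$ is congruent to $\operatorname{diag}(t)$ through a fixed matrix. By the Courant–Fischer theorem, the ordered eigenvalues of $C(t)$ are within constant factors of the ordered $t_j$. So at every $t$, the value $\sigma(t)$ is within fixed constant factors of some $t_j$.

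Let $\alpha$ be a vertex of the convex hull of the exponents. For $\omega$ in a nonempty open set, $\sigma(e^{s\omega_1},\dots,e^{s\omega_D})\sim\sigma_\alpha e^{s\alpha^T\omega}$ as $s\to\infty$. For each such $\omega$ it follows that $\alpha^T\omega=\omega_j$ for some $j$. Finitely many hyperplanes cannot cover an open set, so $\alpha$ is one of the standard basis vectors $\delta_j$.

All exponents therefore lie in the standard simplex. Hence $\sigma$ is homogeneous of degree one and extends continuously to $[0,\infty)^D$, where it is still a sum of $k$ eigenvalues. The value $\sigma(\delta_j)$ is the coefficient of $t_j$, and it equals $0$ or $\|e_j\|^2$. Since a vertex exists, $\sigma(\delta_j)=\|e_j\|^2$ for some $j$. The same argument, applied to the sum $\operatorname{tr}C-\sigma$ of the other $D-k$ eigenvalues, gives an index $l\ne j$ with $\sigma(\delta_l)=0$.

Now set $t_j=e^z$, $t_l=1$, and all other coordinates to zero. Write $p=\|e_j\|^2$, $q=\|e_l\|^2$ and $r=(e_j^Te_l)^2$, so that $0<r<pq$. The nonzero eigenvalues of $C$ are $(T\pm\sqrt Q)/2$, where

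$$T=pe^z+q,\qquad Q=(pe^z-q)^2+4re^z.$$

Thus $\sigma\,(\sigma-T)\,\big((2\sigma-T)^2-Q\big)=0$ for real $z$. The three factors are entire functions of $z$, so one of them vanishes identically. By homogeneity and continuity, $\sigma(\delta_j)=p$ excludes the first and $\sigma(\delta_l)=0$ excludes the second. So $Q$ is the square of an entire function. But $Q$ is a quadratic in $e^z$ with nonzero constant term and discriminant $16r(r-pq)\ne0$. It therefore has simple zeros, a contradiction. □

*Proof of Proposition 3.* We use the following observation twice. If $\tau$ is an exponential sum and $e^{-\lambda s}\tau(x+s\nu)$ stays bounded as $s\to\infty$ for each $x$, then it converges to an exponential sum in $x$. Indeed, no exponent $\gamma$ of $\tau$ can have $\gamma^T\nu>\lambda$, and the limit consists of the terms with $\gamma^T\nu=\lambda$.

Label the centers so that $x_n$ is a vertex of their convex hull. There is a hyperplane through exactly $D$ other centers, say $x_1,\dots,x_D$, that strictly separates $x_n$ from any remaining ones. For $n=D+1$ this is clear. For $n>D+1$, take a facet of the convex hull of $x_1,\dots,x_{n-1}$ that is visible from $x_n$. With $e_j=a_j-a_n$, we obtain a vector $\nu$ such that $e_j^T\nu=-1$ for $j\le D$ and $e_j^T\nu<-1$ for $D<j<n$. By general position, $e_1,\dots,e_D$ satisfy the hypothesis of Lemma 3.

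Put $t_j(x)=(c_j/c_n)e^{e_j^Tx}$ and $Z_0=1+\sum_{j<n}t_j$, and consider

$$B=\frac{Z_0^2}{h^2}\,S=Z_0\sum_{j<n}t_je_je_j^T-\Big(\sum_{j<n}t_je_j\Big)\Big(\sum_{j<n}t_je_j\Big)^T.$$

The entries of $B$ are exponential sums, and

$$\lim_{s\to\infty}e^sB(x+s\nu)=C\big(t_1(x),\dots,t_D(x)\big).\tag{9}$$

Let $b$ be as in (7), and suppose $b\not\equiv0$. By (5), at each point of the common patch $b$ lies in a $d$-dimensional $S$-invariant subspace. Hence $b\wedge Bb\wedge\dots\wedge B^db=0$ on the patch, and by Lemma 1(i) on $\mathbb R^D$.

Let $\mathcal E$ be the ring of exponential sums with exponents in the group generated by all $a_i$ and $\tilde a_i$. It is a Laurent polynomial ring, and so a unique factorization domain. Over its fraction field, let $\chi$ be the monic polynomial of least degree with $\chi(B)b=0$. Its degree $k$ satisfies $1\le k\le d$, and it divides the characteristic polynomial of $B$. By Gauss's lemma, $\chi$ and its cofactor have coefficients in $\mathcal E$. The sum $\tau$ of the roots of $\chi$ is therefore an exponential sum that, at every $x$, equals a sum of $k$ eigenvalues of $B(x)$.

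By (9) and the observation, $e^s\tau(x+s\nu)$ converges to an exponential sum that everywhere equals a sum of $k$ eigenvalues of $C(t(x))$. Since $\log t_1,\dots,\log t_D$ are affine coordinates on $\mathbb R^D$, this contradicts Lemma 3. Thus $b\equiv0$, so $\tilde f=cf^\rho$ and $\tilde Z=cZ^\rho$.

Next take an edge $[x_i,x_l]$ of the convex hull of the centers. It contains no third center. Applying the observation to $\tilde Z$, in a direction that exposes this edge, shows that $(c_ie^{a_i^Tx}+c_le^{a_l^Tx})^\rho$ is an exponential sum. Consequently $(1+e^z)^\rho$ extends to an entire function $g$. From $g'/g=\rho e^z/(1+e^z)$, the number $\rho$ is the order of vanishing of $g$ at a zero of $1+e^z$, so it is an integer.

Finally, the centers of $f^\rho$ are all averages of $\rho$ centers of $f$, with repetition allowed. If $\rho\ge2$, they include the $n$ original centers and a point inside the edge. □

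**Lemma 4.** *Fix $h>0$, $D\ge2$ and $n\ge D+1$. For almost all data, the kernel estimate has the following properties:*

(i) *No affine subspace $A$ with $1\le\dim A<D$ satisfies $\mu(A)\subset A$.*

(ii) *At every stationary point, $H$ is nonsingular and has simple eigenvalues.*

*Proof.* We may take $h=1$ and assume that the data affinely span $\mathbb R^D$.

(i) Suppose that $\mu(A)\subset A$, and let $\pi$ be the orthogonal projection onto $A$. The normal component of $\nabla f$ vanishes on $A$, so

$$\sum_i(x_i-\pi x_i)\,e^{-\|x_i-\pi x_i\|^2/2}\,e^{-\|x-\pi x_i\|^2/2}=0,\qquad x\in A.$$

Group the indices by the value $z=\pi x_i$. By linear independence, the terms of each group $J$ sum to zero. This says that $z$ is a stationary point of the estimate $f_J$ built from the data in $J$.

A group with a single point lies in $A$. Since the data span $\mathbb R^D$, some group $J$ contains two indices $i\ne l$. Since $\dim A\ge1$, there is another group $J'$. We conclude that

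$$(x_i-x_l)^T(z-z')=0\tag{10}$$

for some stationary points $z$ of $f_J$ and $z'$ of $f_{J'}$.

Now fix disjoint index sets $J,J'$ and indices $i\ne l$ in $J$. Translating the data in $J'$ by $s(x_i-x_l)$ translates the stationary points of $f_{J'}$ by the same vector. Both stationary sets are finite, so (10) can hold for only finitely many $s$. By Fubini's theorem the data satisfying (10) form a null set. There are finitely many choices of $J,J',i,l$.

(ii) Let $\psi(z)=ze^{-\|z\|^2/2}$ and $Y=\{(z_1,\dots,z_n):\sum_i\psi(z_i)=0\}$. A point $x$ is stationary exactly when $(x_i-x)_i\in Y$, and the Hessian there is proportional to

$$G=\sum_ie^{-\|z_i\|^2/2}(z_iz_i^T-I).$$

Let $\Delta$ be the product of $\det G$ and the discriminant of the characteristic polynomial of $G$. It suffices to show that $Y\cap\{\Delta=0\}$ has dimension less than $(n-1)D$, for then the exceptional data have dimension less than $nD$.

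Put $R=e^{-1/2}$. The map $\psi$ sends each of the regions $0<\|z\|<1$ and $\|z\|>1$ diffeomorphically onto $0<\|u\|<R$. The set

$$\Omega=\Big\{(u_1,\dots,u_n):\ \sum_iu_i=0,\ 0<\|u_i\|<R\Big\}$$

has dimension $(n-1)D$. It is connected, being a convex set with subspaces of codimension $D\ge2$ removed. The part of $Y$ above $\Omega$ consists of $2^n$ connected analytic sheets, according to the signs of the $\|z_i\|-1$. The rest of $Y$ has smaller dimension, because $\psi$ is finite-to-one. It remains to show that $\Delta$ vanishes identically on no sheet.

Consider first the sheet on which all $\|z_i\|<1$. Choose nonzero vectors $\zeta_i$ with sum zero such that $\sum_i\zeta_i\zeta_i^T$ has simple eigenvalues, and take $u_i=\varepsilon\zeta_i$. Then

$$G=-c_\varepsilon I+\varepsilon^2\sum_i\zeta_i\zeta_i^T+O(\varepsilon^4),\qquad c_\varepsilon\to n,$$

so $\Delta\ne0$ for small $\varepsilon>0$.

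Next consider two sheets that differ only in the $i$th sign. Take $\|u_i\|=R$ and $u_l=-u_i/(n-1)$ for $l\ne i$, and lift each such $u_l$ according to the common signs. This is possible because $n\ge3$. The derivative of $\psi$ is invertible at each of these $z_l$. Near the resulting point, $Y$ is therefore a connected analytic manifold, parametrized by all the variables except one such $z_l$, and it meets both sheets in nonempty open sets. So $\Delta$ vanishes identically on one of the two sheets only if it does on the other. Changing one sign at a time completes the proof. □

*Proof of Proposition 4.* Take $\theta$ such that the data are in general position and the conclusions of Lemma 4 hold. By Lemma 2 and Lemma 4(i), no $d$-patch of $f_\theta$ lies in a hyperplane.

(i) At a mode $x^*$ we have $m=0$, so $H$ is a positive multiple of $S-I$. The eigenvalues of $S(x^*)$ are thus simple and lie in $[0,1)$. For either version of the algorithm, $V$ can be chosen analytic near $x^*$, with $S(x^*)V(x^*)=V(x^*)\Lambda$ for a diagonal matrix $\Lambda$ of norm less than one.

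The function $F=V^Tm$ has derivative $(\Lambda-I)V(x^*)^T$ at $x^*$, which has full rank. Near $x^*$ its zero set is a connected definable analytic manifold $M$ of dimension $d$. Since $S$ has simple eigenvalues there, $M$ is a $d$-patch.

The convergence argument is a local one of the kind found in [6], [7]. We include it because we need the limit map to be a submersion. The iteration map $\Phi(x)=x+V(x)F(x)$ fixes $M$, so $F\circ\Phi$ vanishes on $M$. Therefore $F\circ\Phi=QF$ for an analytic matrix $Q$, and differentiation at $x^*$ gives $Q(x^*)=\Lambda$.

Extend these functions holomorphically to a complex ball about $x^*$ on which $\|Q\|\le\lambda<1$ and $\|V\|\le2$. While the iterates remain in this ball,

$$\|y_{j+1}-y_j\|\le2\|F(y_j)\|\le2\lambda^{j-1}\|F(y_1)\|.$$

For $y_1$ in a smaller ball they never leave, and they converge uniformly. The limit $\Psi(y_1)$ is thus analytic. It maps a real neighborhood $U$ of $x^*$ into $M$ and is the identity on $M\cap U$. After shrinking $U$, the map $\Psi:U\to M$ is a submersion. This proves (i), and it shows that $(z_1,\dots,z_N)$ has a density on $M^N$.

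(ii) Fix $n'\le n$. Let $\Theta$ be the set of parameters $\theta'$ with $n'$ data points whose data set or bandwidth differs from that of $\theta$. For $\theta'\in\Theta$, the definable set $M\cap\mathcal R_d(f_{\theta'})$ has dimension at most $d-1$. Otherwise it would contain a common $d$-patch, which lies in no hyperplane, and Proposition 3 would show that the data and the bandwidths agree. Hence

$$\big\{(\theta',z_1,\dots,z_N):\ \theta'\in\Theta,\ z_1,\dots,z_N\in M\cap\mathcal R_d(f_{\theta'})\big\}$$

has dimension at most $nD+1+N(d-1)$. For $N\ge nD+2$ this is less than $Nd$, so the projection of this set to $M^N$ is null. Taking the union over $n'$ proves (ii).

(iii) The function $F$ depends analytically on the parameters. For $\theta'$ in a ball about $\theta$, the implicit function theorem gives an analytic map $g(\theta',s)$, with $s$ in a ball of $\mathbb R^d$, such that $g(\theta',\cdot)$ parametrizes the corresponding patch near $x^*$. Consider

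$$(\theta',s_1,\dots,s_N)\longmapsto\big(g(\theta',s_1),\dots,g(\theta',s_N)\big)\in\mathbb R^{ND}.$$

If $N(D-d)\le nD$, the domain has dimension $nD+1+Nd>ND$. Outside a null set this analytic map has locally constant rank, so its fibers there have positive dimension. Since $g(\theta',\cdot)$ is injective, each such fiber contains infinitely many values of $\theta'$.

By Fubini's theorem, for almost every $\theta'$ in the ball, almost every $N$-tuple on its patch lies in the regular sets of infinitely many estimates. Countably many neighborhoods of this kind cover all the pairs $(\theta,x^*)$ under consideration. Discarding the resulting null set of parameters, and shrinking $U$ if necessary, proves (iii). □
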